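# THE PRICE OF THE PRIOR: A THIRD OF LOG k BITS, OR exp(k^{1/3}) LABELS

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is sampled $k$ times, and a selector reads the vote counts. The best success rate of an $L$-answer shortlist is a Bayes ceiling $G_L$, which recent work uses to price the coverage–selection gap in oracle bits. That ceiling assumes the selector knows the distribution of problems. We determine what this knowledge costs.

It can be replaced by $\frac13\log_2(k/L)+O(1)$ additional oracle bits and no training: list first the answers whose counts are most *isolated*. It can also be learned from $\exp(O(k^{1/3}))$ labelled problems with no additional bits, although there are $\exp(\Theta(\sqrt k))$ count profiles. Both prices are optimal, and one cannot pay part of each. A selector that is a constant number of bits short already needs $\exp(\Omega(k^{1/3}))$ labelled problems. Certifying that no count rule beats plurality has the same label complexity. We prove the law for every alphabet size and for per-sample features with $d$ values, where the exponent $1/3$ becomes $d/(d+2)$.

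## 1 Introduction

Repeated sampling often produces a correct answer that voting fails to return (Brown et al., 2024; Bay & Yearick, 2026). Anonymous (2027) describes this gap with two curves. The *count-ranked frontier* $S_L$ is the probability that the truth is among the $L$ most frequent answers. The *Bayes list ceiling* $G_L$ is the success rate of the best $L$-answer shortlist computable from the counts, and it is the exact value of $\log_2L$ oracle bits. The curves agree when more frequent answers are always at least as likely to be true, a condition called rank calibration.

The two curves make different demands on a selector. Anyone can attain $S_L$. Attaining $G_L$ uses the prior over problems, which must be learned. The source paper fits count rules to labelled data, finds none that reliably beats plurality, and observes that such searches bound the ceiling only from below.

We ask the question this leaves. *What does it cost to reach the Bayes ceiling without being told the prior?* A selector could train on labelled problems. It could offer a longer shortlist and spend more oracle bits resolving it. One might expect a smooth exchange between the two.

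There is a threshold instead. For answer counts over an unrestricted alphabet, the number of labelled problems needed to match $G_L$, within a fixed tolerance, using a shortlist of size $M\ge L$ is

$$
0\quad\text{if } M\ge C\,k^{1/3}L^{2/3},
\qquad\qquad
\exp\big(\Theta(k^{1/3})\big)\quad\text{if } M\le c\,k^{1/3}L^{2/3}.
$$

**Contributions.**

1. **An isolation law.** A count rule can reliably identify the truth only when few other answers have a similar count. One fixed ordering therefore competes with the Bayes shortlist for every prior and every depth (Theorem 3.2).
2. **A dimension bound.** All laws of the labelled count profile lie close to one linear space of dimension $\exp(O(k^{1/3}))$. This suffices to learn the whole curve $G_L$, together with rules that nearly attain it (Theorem 4.1).
3. **A simultaneous converse.** One construction shows that both prices are optimal and that they cannot be traded against each other (Theorem 5.1). It also settles the cost of testing whether plurality is optimal (Corollary 5.2).

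**Scope.** The results are worst-case theorems at a fixed tolerance, and we report no experiments. Selectors read counts and finite-valued per-sample features, but not the answer strings.

## 2 The price of the prior

**Setup.** Each sample consists of an answer and a *tag* in $\{1,\dots,d\}$, such as a quantized confidence score. Plain voting is the case $d=1$. A problem is a pair $(a^*,\nu)$, where $a^*$ is the true answer and $\nu$ is a law on answer–tag pairs. Each problem has finitely many answers, at most $A$, and $A=\infty$ means that no bound is imposed. Problems are drawn from an arbitrary prior $\mathcal D$.

**Assumption 1.** Given the problem, its $k$ samples are independent with law $\nu$.

Let $Y_a\in\mathbb N^d$ count the samples of answer $a$, tag by tag. The *profile* $\Phi$ is the multiset of nonzero vectors $Y_a$. The *marked profile* is $Z=(\Phi,Y_{a^*})$.

A *rule of size $M$* sees $\Phi$ and lists at most $M$ sampled answers, possibly at random, treating answers with equal vectors alike. We describe it by its inclusion probabilities $g(\Phi,y)\in[0,1]$, which satisfy

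$$
g(\Phi,0)=0,\qquad \sum_a g(\Phi,Y_a)\le M .
$$

Its success rate is $\mathbb E\,g(Z)$. The ceiling $G_L$ is the largest success rate of a rule of size $L$. The frontier $S_L$ is the success rate of listing the $L$ most frequent answers, with ties broken at random.

A *learner* receives $m$ independent problems from $\mathcal D$, each with its true answer and $k$ samples, and outputs a rule of size $M$. Let $m^*(L,M)$ be the least $m$ for which some learner has expected success at least $G_L-\varepsilon$ under every prior. Define

$$
\alpha=\frac d{d+2},\qquad
H=\min\Big\{A,\;L\Big(\frac kL\Big)^{\alpha}\Big\},\qquad
r=\min\{A,k^\alpha\},\qquad
\Lambda=r\log\frac{2k^\alpha}{r}.
$$

**Theorem 2.1 (Bits or labels).** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending only on $d$ and $\varepsilon$, such that for all $A\ge2$, $1\le L\le k$ and $M\ge L$:*

*(i) if $M\ge CH$, then $m^*(L,M)=0$;*

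*(ii) if $M\le cH$, then $e^{c\Lambda}\le m^*(L,M)\le e^{C\Lambda}$.*

*The upper bound in (ii) holds for every $M\ge L$. The lower bound holds even if the learner knows the marginal law of $\nu$ and sees $\nu$ itself on every problem.*

Over an unrestricted alphabet, the prior is thus worth $\alpha\log_2(k/L)+O(1)$ bits, or $\exp(\Theta(k^\alpha))$ labelled problems.

| What the selector reads | Extra bits, with no labels | Labelled problems, with no extra bits |
|---|---|---|
| counts | $\frac13\log_2(k/L)+O(1)$ | $\exp\Theta(k^{1/3})$ |
| counts with a binary score | $\frac12\log_2(k/L)+O(1)$ | $\exp\Theta(k^{1/2})$ |
| counts with a $d$-valued score | $\frac d{d+2}\log_2(k/L)+O(1)$ | $\exp\Theta(k^{d/(d+2)})$ |

The table takes $k/L$ sufficiently large. By the theorem's last sentence, neither unlabelled problems nor deeper sampling of the training problems changes these orders.

The next three sections give the three parts of the argument. Their proofs are in Appendices A–C, and Appendix D assembles them.

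## 3 Only isolated answers can be identified

The count ordering is a poor substitute for the prior. Give the truth mass $(\log k)/k$, and divide the rest equally among $\lfloor k/(100\log k)\rfloor$ wrong answers. With probability $1-o(1)$, all answers are sampled and the truth is the rarest. Then $G_1\to1$, while a count-ranked shortlist needs order $k/\log k$ entries. That is $(1-o(1))\log_2k$ bits, nearly the cost of listing every sample.

A better ordering comes from a constraint that all rules obey. Give each wrong answer $b$ a sign vector $\sigma_b\in\{\pm1\}^d$ such that

$$
\sigma_b(j)\big(\nu(b,j)-\nu(a^*,j)\big)\ge0\quad\text{for every }j,
$$

choosing either sign at a tie. Call $b$ *inverted* if

$$
\sigma_b(j)\big(Y_{a^*}(j)-Y_b(j)\big)\ge0\quad\text{for every }j .
$$

On each tag, the counts of $b$ and the truth are then tied or ordered against their masses. Let $I$ be the number of inverted answers.

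**Lemma 3.1 (Inversion inequality).** *For every problem and every rule $g$ of size $L$,*

$$
\mathbb E\big[(1+I)\,g(Z)\big]\le L .
$$

For $d=1$, let $R^*$ and $R_k$ be the truth's ranks by mass and by count. Taking the signs from the mass ordering gives $I\ge|R_k-R^*|$. Hence every count rule that returns one answer satisfies

$$
\mathbb P\big[\text{it is correct and }|R_k-R^*|\ge j\big]\le\frac1{j+1}.
$$

No prior lets a rule reliably recover a truth that sampling has moved far from its mass rank.

Inversions cannot be observed, but crowding can. Fix $\delta\in(0,1/3]$ and assign $y\in\mathbb N^d$ to the cell with index $(\lfloor\sqrt{y_j}/\delta\rfloor)_{j\le d}$. The *crowding* of a sampled answer is the number of answers in its cell, itself included. Let $Q^*$ be the crowding of the truth, with $Q^*=\infty$ if the truth is not sampled.

**Theorem 3.2 (Isolation law).** *For every problem, every rule $g$ of size $L$ and every integer $J\ge2$,*

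$$
\mathbb E\big[g(Z)\,\mathbf 1\{Q^*>2^dJ\}\big]\le \frac LJ+3d2^d\delta .
$$

*Consequently, under every prior,*

$$
G_L\le\mathbb P[Q^*\le2^dJ]+\frac LJ+3d2^d\delta. \tag{1}
$$

*In every profile, the number of answers with crowding at most $K$ is at most*

$$
2K\left\lceil\Big(\frac{k}{K\delta^2}\Big)^{1/(d+2)}\right\rceil^{d}. \tag{2}
$$

The prior-free selector is now explicit: *list answers in order of increasing crowding.* The cell width depends on the tolerance and on $d$, but not on $L$. One ordering therefore serves every depth.

Inequality (1) also bounds the Bayes ceiling from *above*. Its right side involves only the distribution function of an observable integer. At fixed accuracy, that function can be estimated from a number of labelled problems independent of $k$ and $A$.

## 4 Profile laws nearly lie in a small linear space

The direct way to learn a Bayes rule is to tabulate the truth's position for each profile. For $d=1$, profiles are integer partitions of $k$, so the table has $\exp(\Theta(\sqrt k))$ rows. Assumption 1 makes these rows far from independent.

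**Theorem 4.1 (Approximate dimension).** *For every $\rho\in(0,1)$ there is a linear space $V$ of real functions on marked profiles, depending only on $k,A,d,\rho$, with*

$$
\dim V\le \exp\big(C(d,\rho)\,\Lambda\big),
$$

*such that under every prior the law of $Z$ is within $\ell^1$ distance $\rho$ of $V$.*

The exponent comes from the scale of sampling noise, which has constant size in square-root coordinates. Placing one answer in each unit cell of a cube of side $h$ uses about $h^{d+2}$ samples. A budget of $k$ can therefore occupy about $k^\alpha$ cells. The main work is to show that $n$ answers sharing a cell contribute only a power of $\log(n+1)$ to the logarithm of the dimension, with errors that can be summed across cells.

**Corollary 4.2 (Learning the ceiling).** *From $\exp(C(d,\varepsilon)\Lambda)$ labelled problems, one can estimate the law $P$ of $Z$ by a vector $\hat P$ with $\mathbb E\|\hat P-P\|_1\le\varepsilon$. Simultaneously for all $L$, optimizing against $\hat P$ estimates $G_L$ within $\|\hat P-P\|_1$ and gives a rule of size $L$ with success at least $G_L-\|\hat P-P\|_1$.*

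## 5 Why a few extra bits save no labels

The upper bounds allow for about $H$ useful candidates and about $e^{\Theta(\Lambda)}$ different situations. One family of priors realizes both. Part of the profile holds well-separated groups of candidates. Another part spells a codeword, and the prior assigns a group to each codeword.

**Theorem 5.1 (A hidden count rule).** *For every $\gamma\in(0,1)$ there are $c_0,C_0>0$, depending only on $d$ and $\gamma$, with the following property. If $H\ge C_0L$, there are a prior $\mathcal D_0$ and a randomly chosen prior $\mathcal D_f$, all with the same law of $\nu$, such that:*

*(a) $\mathcal D_0$ is rank-calibrated, and under it $G_M=S_M\le M/(c_0H)$ for every $M$;*

*(b) under every $\mathcal D_f$, $G_L\ge1-\gamma$;*

*(c) $\mathbb E_f\mathcal D_f=\mathcal D_0$, and for every $m$,*

$$
\mathrm{TV}\big(\mathbb E_f\,\mathcal D_f^{\otimes m},\ \mathcal D_0^{\otimes m}\big)\le m^2e^{-c_0\Lambda}.
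$$

Take $L=1$. Under $\mathcal D_0$, no rule improves on plurality, so the whole coverage–selection gap is missing information. Under $\mathcal D_f$, a rule closes nearly all of it without an oracle. Labelled problems cannot distinguish these explanations until a codeword repeats.

**Corollary 5.2 (Certifying plurality).** *Fix $d$ and $\varepsilon\in(0,1)$, and let $r$ be sufficiently large. Testing $G_1=S_1$ against $G_1\ge S_1+\varepsilon$, with error probability at most $1/3$ under every such prior, takes $\exp(\Theta(\Lambda))$ labelled problems.*

This holds even for $\varepsilon=0.99$, where the alternative is that plurality almost always fails and some other rule almost always succeeds.

## 6 Related work

**Selection from repeated samples.** Self-consistency is due to Wang et al. (2023). The curves $S_L$ and $G_L$, per-sample features, rank calibration and the accounting in oracle bits are taken from Anonymous (2027). Ma & Zhang (2026) study overriding the vote empirically. Zhang & Amini (2026) analyse learning ensemble weights for fixed numbers of models and answers. Lin et al. (2026) find minimax rates for estimating majority-vote accuracy. These statistical results concern one voting rule or a parametric family. Our comparator is the best of all profile rules, over alphabets of any size.

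**The exponent $1/3$.** This exponent is familiar from universal compression. Acharya et al. (2012, 2013) show that profile and pattern redundancy have order $k^{1/3}$ up to logarithmic factors. Writing a codeword into quadratically spaced probabilities is an idea from that literature, and we use it in Appendix C. Han & Shiragur (2021) use coverings of profile laws to obtain a factor $\exp(O(k^{1/3+\eta}))$, for any $\eta>0$, in the analysis of profile maximum likelihood.

Redundancy bounds alone do not give learnability. The distributions bounded by twice the uniform law have at most one bit of redundancy, yet learning them takes a number of samples linear in the domain size. Theorem 4.1 supplies a linear approximation that covers all mixtures and has no logarithmic loss in its exponent. Its local expansions are related to local moment matching (Han et al., 2018).

**Classical tools.** Lemma 3.1 rests on the transposition monotonicity of the multinomial law (Hollander et al., 1977). Corollary 4.2 uses the minimum-distance method of Yatracos (1985). Random labellings are a standard obstacle to estimating Bayes error (Antos et al., 1999), and the penalty for guessing under an unknown source is studied by Sundaresan (2007). To our knowledge, the isolation law, the dimension bound and the threshold of Theorem 2.1 are new.

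## 7 Discussion

**What to measure.** A labelled probe can record two integers for each problem: the truth's count rank and its crowding. The first bounds $G_L$ from below, and the second bounds it from above through (1). Neither requires fitting a selector. When the bounds are far apart, an unsuccessful search supports a conclusion about the family searched. Extending that conclusion to all rules requires, in the worst case, the sample size of Corollary 5.2.

**Limitations.** The threshold is located up to a constant number of bits, and the label complexity up to a constant in the exponent. These constants are not optimized, and (2) may be uninformative at small budgets. The learner is not claimed to be computationally efficient. The hard priors are artificial, so they give no evidence that present models hide a good count rule. They show what Assumption 1 and labelled data alone can establish.

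## 8 Conclusion

The Bayes price of selection assumes a known prior. For vote counts, replacing that prior costs a third of $\log_2(k/L)$ oracle bits, and learning it costs $\exp(\Theta(k^{1/3}))$ labelled problems. Up to constants, no combination of the two is cheaper.

## A Proofs for the isolation law

### A.1 Lemma 3.1

Let $p(\mathbf y)$ be the multinomial probability of the count table $\mathbf y=(y_a)_a$. Let $\mathbf y^b$ be the table with rows $a^*$ and $b$ exchanged. The exchange preserves both the profile and the multinomial coefficient.

If $0\le s\le t$ and $u\ge v$ are nonnegative integers in the exponents, then $s^ut^v\le s^vt^u$. Applying this to each tag gives $p(\mathbf y)\le p(\mathbf y^b)$ whenever $b$ is inverted in $\mathbf y$. Since $\mathbf y\mapsto\mathbf y^b$ is a bijection,

$$
\mathbb E\big[\mathbf 1\{b\text{ is inverted}\}\,g(\Phi,Y_{a^*})\big]\le\mathbb E\,g(\Phi,Y_b).
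$$

Sum over the wrong answers and add $\mathbb E\,g(\Phi,Y_{a^*})$ to both sides. The right side becomes $\mathbb E\sum_ag(\Phi,Y_a)\le L$. □

### A.2 Theorem 3.2

Lemma 3.1 gives $\mathbb E[g(Z)\mathbf 1\{I\ge J\}]\le L/J$. Also $g(Z)=0$ when the truth is not sampled. It therefore suffices to prove

$$
\mathbb P\big[\,2^dJ<Q^*<\infty,\ I<J\,\big]\le3d2^d\delta. \tag{3}
$$

**Cell sides have small probability.** A cell is a product of integer intervals, which we call sides. A side $[u,v]$ satisfies $\sqrt v-\sqrt u<\delta\le1/3$. Hence $v\le2u$, and the side containing $0$ is $\{0\}$. If $v>u$, the side contains at most

$$
2(v-u)\le2\delta(\sqrt u+\sqrt v)\le5\delta\sqrt u
$$

integers. For every $p$ and every $1\le y\le n/2$, Stirling's bounds give

$$
\mathbb P[\mathrm{Bin}(n,p)=y]\le\sqrt{\frac n{2\pi y(n-y)}}\le\frac1{\sqrt{\pi y}}.
$$

So a side contained in $[0,n/2]$ and having more than one point has $\mathrm{Bin}(n,p)$ probability at most $3\delta$.

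**A monotone coupling.** Condition on the number $k_j$ of samples carrying each tag $j$. The $d$ columns of the count table are then independent multinomials.

Generate column $j$ as follows. Draw the truth's count $X_j\sim\mathrm{Bin}(k_j,p_j)$, where $p_j$ is its conditional probability given tag $j$. Independently draw a sequence of $k_j$ wrong answers from their conditional law given that tag, and keep the first $k_j-X_j$. If that law is undefined, the sequence is almost surely unused and may be arbitrary. Condition also on these sequences. The $X_j$ remain independent binomials.

Each $x\in\prod_j\{0,\dots,k_j\}$ now determines a count table, and each wrong answer's $j$th count is nonincreasing in $x_j$. For $\sigma\in\{\pm1\}^d$, let $B_\sigma$ be the set of $x$ for which at least $J$ wrong answers with sign vector $\sigma$ are inverted. Membership in $B_\sigma$ is nondecreasing in each $\sigma_jx_j$.

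**A crowded cell meets the boundary of some $B_\sigma$.** Suppose the event in (3) occurs. The cell of $X=(X_j)_j$ holds at least $2^dJ$ wrong answers, so at least $J$ of them share a sign vector $\sigma$. It holds at least four answers, so each of its sides $[u_j,v_j]$ has $4u_j\le k_j$. Hence $v_j\le k_j/2$.

Let $x^+$ be the corner of the cell that maximizes every $\sigma_jx_j$, and let $x^-$ be the opposite corner. Since $I<J$, we have $X\notin B_\sigma$, and therefore $x^-\notin B_\sigma$.

At $x^+$, each of the $J$ chosen answers is inverted. Indeed, if $\sigma_j=1$, the truth's count rises to $v_j$, while the wrong answer's count starts at most $v_j$ and cannot rise. The case $\sigma_j=-1$ is symmetric. Thus $x^+\in B_\sigma$.

Move from $x^-$ to $x^+$ by changing coordinates $1,\dots,d$ in order. Some step $j$ enters $B_\sigma$.

Now fix $\sigma$ and $j$, and condition on $X_i$ for all $i\ne j$. This fixes the line along which step $j$ moves. Membership in $B_\sigma$ changes at most once on that line, so at most one side can straddle the change. That side has more than one point, and it must lie in $[0,k_j/2]$. The probability that $X_j$ falls in it is at most $3\delta$. A union bound over $\sigma$ and $j$ proves (3).

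Averaging over problems and maximizing over $g$ gives (1).

**The size bound.** Let $t$ be the ceiling appearing in (2). There are at most $t^d$ cells whose indices are all below $t$, and each contributes at most $K$ answers of crowding at most $K$. An answer in any other cell has been sampled at least $\delta^2t^2$ times. There are at most $k/(\delta t)^2\le Kt^d$ such answers. □

## B Proofs for the dimension bound

Constants in this appendix depend only on $d$ and $\rho$.

### B.1 A multiplicative measure of dimension

Say that a family $\mathcal F$ in a Banach space has *cost at most $K$* if there are countably many nonzero finite-dimensional subspaces $V_i$, and numbers $b_i\ge0$, such that

$$
\sum_i\dim(V_i)\sqrt{b_i}\le K
$$

and every $F\in\mathcal F$ can be written as $\sum_iF_i$ with $F_i\in V_i$ and $\|F_i\|\le b_i$. We use four properties.

1. Costs add under unions. Concatenate the two lists of subspaces.
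2. Costs multiply under any bilinear product with $\|FF'\|\le\|F\|\|F'\|$. Use the spans of $V_iV'_j$ and the bounds $b_ib'_j$.
3. A linear map of norm $B$ multiplies cost by at most $\sqrt B$.
4. A family of cost at most $K$ lies within $\rho$ of a space of dimension at most $K^2/\rho$.

For property 4, keep the $V_i$ with $\sqrt{b_i}\ge\rho/K$. Their dimensions sum to at most $K^2/\rho$. The remaining $b_i$ sum to at most $(\rho/K)\sum_i\sqrt{b_i}\le\rho$.

### B.2 Answers in one unit cell

Consider $\ell^1$ over finite multisets of nonzero vectors in $\mathbb N^d$. Multiset union makes it a commutative Banach algebra. Write $[y]$ for the point mass at $\{y\}$, and $[0]$ for the unit. For $u\in\mathbb C^d$, define

$$
P(u)=\sum_{y\in\mathbb N^d}\ \prod_{j=1}^d\frac{e^{-u_j^2}u_j^{2y_j}}{y_j!}\ [y].
$$

This function is entire, and summing absolute values gives

$$
\|P(u)\|=\exp\Big(2\sum_j(\operatorname{Im}u_j)^2\Big). \tag{4}
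$$

For real $u_1,\dots,u_n\in\mathbb R_+^d$, the product $\prod_iP(u_i)$ is the profile law of $n$ answers with independent Poisson counts, whose means are the squared coordinates of the $u_i$.

**Lemma B.1.** *For every $w\in\mathbb N^d$ and $n\ge1$, the family*

$$
\Big\{\prod_{i=1}^nP(w+x_i):\ x_1,\dots,x_n\in[0,1)^d\Big\}
$$

*has cost at most $\kappa(n)=\exp\big(C\log^{d+1}(n+1)\big)$, uniformly in $w$.*

*Proof.* Expand $P(w+x)=\sum_{\beta\in\mathbb N^d}x^\beta h_\beta$. The coefficients $h_\beta$ are real. Let $f_j(x)$ be the part of total degree $j$. Cauchy's estimate for $\zeta\mapsto P(w+\zeta x)$ on $|\zeta|=4$, together with (4), gives

$$
\|f_j(x)\|\le e^{32d}4^{-j}.
$$

Set $T=\lceil\log_2(4ne^{32d})\rceil$. Then $\sum_{j\ge T}2^j\|f_j(x)\|\le1/(2n)$. Since $\|P(w+x)\|=1$, the initial part $b(x)=\sum_{j<T}f_j(x)$ has norm at most $1+1/(2n)$.

Define $F_t$ by

$$
\prod_{i=1}^n\Big(b(x_i)+\sum_{j\ge T}\zeta^jf_j(x_i)\Big)=\sum_{t\ge0}\zeta^tF_t .
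$$

The product in the lemma is $\sum_tF_t$. Submultiplicativity gives $\sum_t2^t\|F_t\|\le(1+1/n)^n\le e$, so $\|F_t\|\le e2^{-t}$.

Each $F_t$ is a linear combination of monomials in the $h_\beta$. Such a monomial has at most $n$ factors with $|\beta|<T$, giving at most $(n+1)^{T^d}$ choices. The degrees of its other factors sum to $t$. These give at most $p_d(t)$ choices, where $p_d(t)$ counts multisets of nonzero vectors in $\mathbb N^d$ of total degree $t$. The monomials do not depend on the $x_i$. The cost is therefore at most

$$
\sqrt e\,(n+1)^{T^d}\sum_{t\ge0}p_d(t)2^{-t/2}
=\sqrt e\,(n+1)^{T^d}\prod_{\beta\ne0}\big(1-2^{-|\beta|/2}\big)^{-1}.
$$

The last product converges, and $T\le C\log(n+1)$. □

### B.3 Theorem 4.1

First replace the $k$ samples by a Poisson number with mean $k$. The counts become independent, and the wrong answers have profile law $\prod_bP(u_b)$, where $u_b(j)=\sqrt{k\nu(b,j)}$.

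Let $n_w$ count the $u_b$ in $w+[0,1)^d$. Then $\sum_wn_w\|w\|_2^2\le k$. Put $\kappa(0)=1$. By properties 1 and 2, the family of these profile laws has cost at most

$$
\sum_{(n_w)}\ \prod_w\kappa(n_w), \tag{5}
$$

where the sum runs over feasible occupancy vectors. We bound (5) by $e^{C\Lambda}$ in two cases.

**Case 1: $A\le k^\alpha$.** Since $\kappa(n)\le e^{Cn}$ and $\sum_wn_w\le A$, each summand is at most $e^{CA}$. Put

$$
\tau=A/k,\qquad W=\sum_we^{-\tau\|w\|_2^2}\le(2/\sqrt\tau)^d,\qquad z=\min\{1/2,\ A/W\}.
$$

The number of occupancy vectors is at most

$$
e^{\tau k}z^{-A}\prod_w\big(1-ze^{-\tau\|w\|_2^2}\big)^{-1}
\le e^{A+2zW}z^{-A}\le e^{3A}z^{-A}.
$$

Since $W/A\le2^d(k^\alpha/A)^{(d+2)/2}$, the logarithm of (5) is at most $CA\log(2k^\alpha/A)=C\Lambda$.

**Case 2: $A>k^\alpha$.** Before Poissonizing, repeatedly merge two wrong answers whose masses are both below $\rho/k^2$. At most $N_0=\lceil k^2/\rho\rceil+1$ wrong answers remain, and each merged answer has mass below $2\rho/k^2$.

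The marked profile is unchanged unless two of the $k$ samples fall in one merged answer. That has probability at most $\binom k2\,2\rho/k^2\le\rho$. At an $\ell^1$ error of $2\rho$, we may thus assume there are at most $N_0$ wrong answers.

The cell $w=0$ contributes a factor of at most $(N_0+1)\kappa(N_0)\le e^{Ck^\alpha}$. For the other cells, put $\tau=k^{-2/(d+2)}$ and

$$
\psi(x)=\log\sum_{n\ge0}\kappa(n)e^{-nx^2}.
$$

The constraint $\sum_wn_w\|w\|_2^2\le k$ bounds their contribution by

$$
\exp\Big(\tau k+\sum_{w\ne0}\psi\big(\sqrt\tau\,\|w\|_2\big)\Big).
$$

For $n\ge1$, Young's inequality gives

$$
\log\kappa(n)\le Cn^{1/4}\le nx^2/2+C'x^{-2/3}.
$$

Hence $\psi(x)\le Cx^{-2/3}$ for $x\le1$, and $\psi(x)\le Ce^{-x^2/2}$ for $x\ge1$. The function $\psi$ is decreasing, and at most $Cj^{d-1}$ vectors have $\|w\|_\infty=j$. Therefore

$$
\sum_{w\ne0}\psi\big(\sqrt\tau\,\|w\|_2\big)
\le C\sum_{1\le j\le\tau^{-1/2}}j^{d-1}(j\sqrt\tau)^{-2/3}
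+C\sum_{j\ge1}j^{d-1}e^{-\tau j^2/2}
\le C\tau^{-d/2}.
$$

Both $\tau k$ and $\tau^{-d/2}$ equal $k^\alpha$. So (5) is at most $e^{C\Lambda}$ in this case too.

**Restoring the truth and the budget.** The marked profile is equivalent to the pair formed by $Y_{a^*}$ and the wrong answers' profile. Under Poissonization, these are independent. Restricted to $\{0,\dots,k\}^d$, the law of $Y_{a^*}$ lies in the unit ball of a space of dimension $(k+1)^d$. Taking the tensor product multiplies the cost by at most this number.

To recover exactly $k$ samples, restrict to total count $k$ and divide by $\mathbb P[\mathrm{Poi}(k)=k]\ge1/(3\sqrt k)$. This is one fixed linear map, of norm at most $3\sqrt k$.

These factors are polynomial in $k$. Concavity of $r\mapsto r\log(2k^\alpha/r)$ on $[1,k^\alpha]$ gives $\Lambda\ge c\log(2k)$, so the total cost is still $e^{C\Lambda}$.

By property 4, every single-problem law of $Z$ is within $3\rho$ of one space of dimension $e^{C\Lambda}$. Distance to a linear space is convex, so the same holds for every prior. Replace $\rho$ by $\rho/3$. □

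### B.4 Corollary 4.2

Take $V$ from Theorem 4.1 with $\rho=\varepsilon/10$. Let $\mathcal A$ be the class of sets $\{v>0\}$ with $v\in V$, and write $\|\mu\|_{\mathcal A}=\sup_{B\in\mathcal A}|\mu(B)|$.

We use two standard facts (Devroye & Lugosi, 2001, Chapters 3–4). The class $\mathcal A$ has VC dimension at most $\dim V$. Consequently, the empirical law $P_m$ of $m$ independent observations satisfies

$$
\mathbb E\|P_m-P\|_{\mathcal A}\le C\sqrt{\dim V/m}.
$$

Let $\hat P\in V$ minimize $\|\hat P-P_m\|_{\mathcal A}$, and choose $v_0\in V$ with $\|v_0-P\|_1\le\rho$. Every $v\in V$ satisfies $\|v\|_1\le2\|v\|_{\mathcal A}$. Hence

$$
\|\hat P-P\|_1
\le\rho+2\|\hat P-v_0\|_{\mathcal A}
\le\rho+4\|v_0-P_m\|_{\mathcal A}
\le5\rho+4\|P_m-P\|_{\mathcal A}.
$$

Taking $m\ge C\dim V/\varepsilon^2$ proves the first claim. Every rule, and every difference of two rules, is bounded by $1$ in absolute value. This gives the other two claims. □

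## C Proof of Theorem 5.1

If $Y$ is binomial with mean $x^2$, then

$$
\mathbb P\big[|\sqrt Y-x|\ge t\big]\le2e^{-t^2}. \tag{6}
$$

This follows from the Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$.

Choose $\Delta\ge1$ so large that

$$
\eta=\sum_{j\ge1}2(2j+1)^de^{-(j-1/2)^2\Delta^2}\le\gamma/20 .
$$

Set

$$
h=\Big\lfloor\Big(\frac k{34d\Delta^2}\Big)^{1/(d+2)}\Big\rfloor,
\qquad
h_1=\big\lfloor hL^{-1/(d+2)}\big\rfloor .
$$

A large $C_0$ makes $k/L$, $A/L$, $h$ and $h_1$ as large as we need. Below, $\asymp$ hides constants depending on $d$ and $\gamma$.

**The answer laws.** To place an answer $a$ at a site $x\in\mathbb R_+^d$ means to set $\nu(a,j)=x_j^2/k$. We use three kinds of answers.

*Candidates.* Choose $s=\min\{\lfloor A/(3L)\rfloor,h_1^d\}$ sites in $\Delta\{1,\dots,h_1\}^d$, and place $L$ answers at each. Then $Ls\asymp H$.

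*Key answers.* Put $n=\min\{\lfloor A/3\rfloor,\lfloor h^d/16\rfloor\}$ and $q=\lfloor h^d/n\rfloor\ge16$. Choose $n$ disjoint blocks of $q$ sites in $\Delta\{3h+1,\dots,4h\}^d$. A word $w\in\{1,\dots,q\}^n$ places one answer at site $w_i$ of block $i$.

*A filler.* The answers so far have total mass at most $17d\Delta^2h^{d+2}/k\le1/2$. One further answer receives all the remaining mass, on tag $1$.

Call the resulting law $\nu_w$. It has $N=Ls+n+1\le A$ answers, whatever $w$ is. Each has mass at least $1/k$, so $N\le k$.

At most $2^nq^{n/2}\le q^{3n/4}$ words lie at Hamming distance less than $n/2$ from a given word. Greedy selection gives a code $\mathcal C$ with minimum distance at least $n/2$ and $|\mathcal C|\ge q^{n/4}$. Since $n\asymp r$, $q\asymp k^\alpha/r$ and $q\ge16$, we can choose $c_0$ so that

$$
N\ge c_0H,\qquad \log|\mathcal C|\ge c_0\Lambda .
$$

**The priors.** Divide the answers of $\nu_w$ into groups. The $L$ candidates at a site form one group, and every other answer forms its own group. Independently for each $w\in\mathcal C$, let $f(w)$ be the group of a uniformly random answer of $\nu_w$.

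Every prior draws $w$ uniformly from $\mathcal C$ and sets $\nu=\nu_w$. Under $\mathcal D_0$, the truth is uniform over all $N$ answers. Under $\mathcal D_f$, it is uniform in the group $f(w)$.

**Part (a).** Under $\mathcal D_0$, every sampled answer has posterior probability $1/N$. The prior is therefore rank-calibrated, every list of the largest permitted length is optimal, and $G_M=S_M\le M/N$.

**Part (c).** Averaging over $f(w)$ makes the truth uniform, so $\mathbb E_f\mathcal D_f=\mathcal D_0$. Given $m$ distinct words, their values of $f$ are independent. The $m$ truths are then independent and uniform, exactly as under $\mathcal D_0$. The words have the same law in both experiments, and two of them coincide with probability at most $m^2/|\mathcal C|$.

**Part (b).** The *region* of a site is the open cube of side $\Delta$ centred on it. The filler's region consists of the points with first coordinate above $5\Delta h$. An answer lands in a region if its coordinatewise root count $\sqrt{Y_a}$ lies there.

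Let $E$ be the event that every root count differs from the root of its mean by less than $\Delta h$. By (6),

$$
\mathbb P[E^c]\le2dk\,e^{-\Delta^2h^2}\le\gamma/2
$$

when $C_0$ is large. The root of the filler's mean count is at least $\sqrt{k/2}\ge6\Delta h$. On $E$, the first root count is thus below $2\Delta h$ for candidates, between $2\Delta h$ and $5\Delta h$ for key answers, and above $5\Delta h$ for the filler. No answer then lands in a region of another kind.

By (6) and the definition of $\eta$, a candidate or key answer leaves its own region with probability at most $\eta$. Summing over sites at sup-distance $j\Delta$, the expected number of answers of the same kind that enter a given region from other sites is at most $L\eta$.

The rule works in three steps.

1. In each block, read the site whose region is occupied. Write a blank if there is not exactly one.
2. Decode this string to a nearest codeword $\hat w$.
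3. List the answers in the region of $f(\hat w)$, keeping $L$ at random if there are more.

This is a rule of size $L$ that depends only on the profile.

On $E$, each key answer that leaves its region corrupts at most two symbols. Decoding is therefore correct if fewer than $n/8$ key answers leave. By Markov's inequality, this fails with probability at most $8\eta$.

The truth leaves its region, while $E$ holds, with probability at most $\eta$. If it stays, decoding is correct and $t$ outsiders enter, the rule omits it with probability at most $t/(L+t)\le t/L$. This contributes at most another $\eta$. The total failure probability is at most $\gamma/2+10\eta\le\gamma$, for every $f$. □

## D Proofs of Theorem 2.1 and Corollary 5.2

### D.1 Theorem 2.1

**Part (i).** If $H=A$, list every sampled answer. Otherwise, take $J=\lceil2L/\varepsilon\rceil$ and $\delta=\varepsilon/(6d2^d)$, and list all answers of crowding at most $2^dJ$. By (1), the success rate is at least $G_L-\varepsilon$. By (2) and $L\le k$, the list has at most $CL(k/L)^\alpha$ entries.

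**Part (ii).** The upper bound is Corollary 4.2.

For the lower bound, apply Theorem 5.1 with $\gamma=(1-\varepsilon)/4$. The condition $L\le M\le cH$ gives $r\ge H/L\ge1/c$, and hence $\Lambda\ge(\log2)/c$. For sufficiently small $c$, we therefore have

$$
H\ge C_0L,\qquad \frac M{c_0H}\le\gamma,\qquad
(m+1)^2e^{-c_0\Lambda}\le\gamma\quad\text{for all }m\le e^{c\Lambda}.
$$

Run any learner on $m\le e^{c\Lambda}$ problems, and test its rule on one more. Under $\mathcal D_0$, it succeeds with probability at most $M/N\le\gamma$, even if it sees every $\nu$. By part (c) of Theorem 5.1, its success averaged over $f$ is at most $2\gamma$. Some $f$ therefore gives success at most

$$
2\gamma<3\gamma=1-\gamma-\varepsilon\le G_L(\mathcal D_f)-\varepsilon .
$$

The marginal law of $\nu$ is common to all these priors, so revealing it changes nothing. □

### D.2 Corollary 5.2

Apply Corollary 4.2 with tolerance $\varepsilon/12$. With probability at least $2/3$, both $G_1$ and $S_1$ are estimated with error below $\varepsilon/4$. Comparing their estimated difference with $\varepsilon/2$ gives the required test.

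For the lower bound, apply Theorem 5.1 with $L=1$ and $\gamma=(1-\varepsilon)/4$, so that $H=r$. The prior $\mathcal D_0$ satisfies $G_1=S_1$. Moreover,

$$
\mathbb E_fS_1(\mathcal D_f)=S_1(\mathcal D_0)\le\frac1{c_0r}.
$$

For large $r$, Markov's inequality gives $S_1(\mathcal D_f)\le\gamma$ with probability at least $0.9$. Every such $\mathcal D_f$ has $G_1-S_1\ge1-2\gamma\ge\varepsilon$.

A valid test thus accepts with probability at least $2/3$ under $\mathcal D_0$, and at most $0.1+1/3$ under the mixture over $f$. Part (c) forces $m^2e^{-c_0\Lambda}\ge1/5$, so $m\ge e^{c\Lambda}$. □
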